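# The MIN PFS problem with at most $d$ occurrences per variable: the approximation threshold for even $d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

*MIN PFS asks for a partition of a system of linear equations into as few feasible subsystems as possible. Amaldi and Mattavelli showed that ratios below $3/2$ are NP-hard, using systems in which each variable occurs three times. We consider systems in which each variable occurs at most $d$ times. We give a polynomial-time algorithm with ratio $(\lceil d/2\rceil+1)/2$, and prove for every fixed $d\ge4$ that no ratio below $(\lfloor d/2\rfloor+1)/2$ is achievable unless NP = ZPP. For even $d$ the bounds meet at $(d+2)/4$. The hard systems contain only equations $x_v-x_u=b$ and $x_v=b$. For such equations, with no bound on the occurrences, we also prove that it is NP-hard under deterministic reductions to find a partition of any constant size when two subsystems suffice. Both hardness results start from the 2-to-1 games theorem with perfect completeness, established in a 2026 preprint.*

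## 1 Introduction

When a single linear model cannot account for a set of data, the corresponding system

$$A\mathbf x=\mathbf b \tag{1}$$

of $p$ equations in $n$ real variables is infeasible. Amaldi and Mattavelli [1] proposed to fit a piecewise linear model by splitting (1) into a minimum number of feasible subsystems, and called this problem MIN PFS. They proved that it is NP-hard to tell whether two or three subsystems are needed, which excludes every approximation ratio below $3/2$.

Related lower bounds concern geometric covering and systems over finite fields. Bentert et al. [2] show that covering points by two hyperplanes is NP-hard. A recent preprint [14] excludes every constant ratio for hitting lines in the plane, that is, for MIN PFS with $n=2$. In those instances both the optimum and the number of occurrences of a variable are unbounded. Covering a set of constraints by few assignments was introduced by Guruswami, Håstad and Sudan [7]. Dinur and Kol [3] proved that, for equations modulo 2 with four variables each, it is NP-hard to distinguish a cover of size two from the absence of covers of any given constant size.

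Results for sparse instances are available for maximization problems. O'Donnell, Wu and Zhou [13] derive from the Unique Games Conjecture that almost satisfiable systems of two-variable equations over the reals are hard to satisfy even in small part. Their reduction leaves some equations unsatisfied, and so gives no partition into two subsystems. From the same conjecture, Lee and Manurangsi [10] obtain the asymptotically optimal factor $d/2-o(d)$ for binary constraint satisfaction problems of degree $d$.

Here we determine, for even $d$ and assuming NP $\ne$ ZPP, the best ratio for MIN PFS with at most $d$ occurrences per variable. Section 2 defines this problem and relates it to the reduction of [1]. In Section 3 we show that it is hard, under randomized reductions, to split a system of optimum at most $k$ into fewer than $\lfloor(d+k)/2\rfloor$ feasible subsystems, for all fixed $k\ge2$ and $d\ge k+2$. The proof relies on the 2-to-1 games theorem of [15]. In Section 4 we show that $\lceil(d+k)/2\rceil$ subsystems can always be found in polynomial time. Section 5 discusses what remains open, and the Appendix constructs a distribution used in the reduction.

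## 2 From MIN PFS to systems with few occurrences

All data are rational, and we assume that no row of $A$ is zero. We write $\mathrm{opt}$ for the smallest number of feasible subsystems in a partition.

> MIN PFS($d$): Given a system $A\mathbf x=\mathbf b$ with at most $d$ nonzero entries in each column of $A$, partition it into as few feasible subsystems as possible.

The hard systems of [1] consist of one equation $\sum_j s_jx_j=0$ and the equations $x_j=1$ and $x_j=-1$ for every $j$. They are thus instances of MIN PFS(3). We shall see that the ratio $3/2$ is achievable for $d=3$ and $d=4$, so a stronger lower bound requires a larger $d$.

A *difference system* is one whose equations all have the form $x_v-x_u=b$ or $x_v=b$. Its matrix is totally unimodular. We view the variables as the nodes of a multigraph and the two-variable equations as its edges.

## 3 Worst-case complexity of MIN PFS($d$)

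**Theorem 1** *Fix $k\ge2$ and $d\ge k+2$. There is a randomized polynomial-time reduction from* SAT *to* MIN PFS($d$) *with the following properties.*

1. *A satisfiable formula always gives $\mathrm{opt}\le k$.*
2. *An unsatisfiable formula gives $\mathrm{opt}\ge\lfloor(d+k)/2\rfloor$ with probability at least $1/2$.*
3. *The output is a difference system with polynomially bounded integer right-hand sides.*

*In particular, for $d\ge4$,* MIN PFS($d$) *has no polynomial-time approximation algorithm with ratio $\rho<(\lfloor d/2\rfloor+1)/2$, unless* NP = ZPP.

We first create a large gap without regard to the number of occurrences (Subsection 3.1). We then reduce the number of occurrences to $d$ (Subsection 3.2).

### 3.1 A large gap for difference systems

**Theorem 2** *For every $\delta>0$ there are an integer $B$ and a deterministic polynomial-time reduction from* SAT *to lists of equations $x_v-x_u=b$, with $u\neq v$ and $b\in\{1,\dots,B\}$, such that:*

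1. *a satisfiable formula gives $\mathrm{opt}\le2$;*
2. *for an unsatisfiable formula, no assignment of residues satisfies more than a fraction $\delta$ of the equations modulo $B$.*

If a real vector satisfies an equation of the list, so does the vector of its integer parts. Hence $\mathrm{opt}\ge1/\delta$ in the second case.

The proof uses two known results and one lemma. The first result concerns a problem introduced by Khot [8].

> 2-TO-1 GAME: We are given a bipartite multigraph, alphabets $\Sigma$ and $\Sigma'$ for its left and right nodes, and for each edge $e=(u,v)$ a map $\pi_e:\Sigma\to\Sigma'$ under which every label has at most two preimages. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges satisfied by a labeling.

**Fact A** ([15]) *For every fixed $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish 2-to-1 games of value $1$ from games of value at most $\zeta$.*

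The analogous statement for 4-to-1 games is due to Fei, Minzer and Wang [6].

For the second result, recall that the *maximal correlation* of two random variables is the largest correlation coefficient between a function of one and a function of the other. For a function $f$ on a product probability space, with Efron–Stein decomposition $f=\sum_Tf_T$, put

$$\mathrm{Inf}_i^{\le D}(f)=\sum_{T\ni i,\ |T|\le D}E[f_T^2].$$

If $f$ takes values in $[0,1]$, these influences sum to at most $D$.

**Fact B** (Mossel [11]) *Let a pair of finitely valued random variables have maximal correlation at most $c<1$, and let $\eta>0$. There are $D$ and $\tau>0$ with the following property. Take any number of independent copies of the pair. Let $f$ be a $[0,1]$-valued function of their first members and $g$ a $[0,1]$-valued function of their second members. If $\min\{\mathrm{Inf}_i^{\le D}(f),\mathrm{Inf}_i^{\le D}(g)\}\le\tau$ for every $i$, then*

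$$E[fg]\le(E[f]\,E[g])^{1/(1+c)}+\eta. \tag{2}$$

In [11] the main term is the probability that two standard Gaussians of correlation $c$ fall below their quantiles of orders $E[f]$ and $E[g]$. Two-function hypercontractivity bounds it by the main term of (2); see [12].

The new ingredient is the following lemma, proved in the Appendix. Subscripts 1 and 2 denote the coordinates of a point of $\mathbf Z^2$.

**Lemma 1** *For every positive integer $B$ there are finite sets $\Omega,\Omega'\subset\mathbf Z^2$, a distribution $\nu$ on $\Omega'$, and distributions $P_1,\dots,P_B$ of triples $(\alpha,\alpha',\beta)\in\Omega\times\Omega\times\Omega'$, with rational probabilities, such that under each $P_b$:*

1. *$\alpha$ and $\alpha'$ are independent and uniform on $\Omega$, and $\beta$ has distribution $\nu$;*
2. *$\beta_i-\alpha_i=b$ for some $i\in\{1,2\}$, and $\beta_{i'}-\alpha'_{i'}=b$ for some $i'\in\{1,2\}$;*
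3. *the maximal correlation of $(\alpha,\alpha')$ and $\beta$ is at most $0.96$.*

Thus neither side reveals anything about $b$, although property 2 always holds over the integers. Shifting modulo a large number would also hide $b$, but the wrap-around would leave some equations outside both subsystems.

PROOF OF THEOREM 2. We use the long-code scheme of [9, 4] with the distributions of Lemma 1. Choose $B$ with $B^{-1/49}\le\delta/3$, and put $\eta=\delta/(3B)$. Choose $D$ and $\tau$ so that Fact B holds with $c=0.96$ for each of $P_1,\dots,P_B$. Put $L=\lceil4BD/\tau\rceil$, and take a game from Fact A with $\zeta=\delta/(3L^2)$.

The system has a variable $x(u,\boldsymbol\alpha)$ for every left node $u$ and $\boldsymbol\alpha\in\Omega^\Sigma$. It has a variable $x(v,\boldsymbol\beta)$ for every right node $v$ and $\boldsymbol\beta\in(\Omega')^{\Sigma'}$. A random equation is generated as follows.

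Choose an edge $e=(u,v)$ and $b\in\{1,\dots,B\}$ uniformly. Independently for each $\sigma'\in\Sigma'$, draw $(\alpha,\alpha',\beta)$ from $P_b$. Place $\beta$ in position $\sigma'$ of $\boldsymbol\beta$. Place $\alpha$ and $\alpha'$ in the positions $\pi_e^{-1}(\sigma')$ of $\boldsymbol\alpha$, discarding any that is not needed. The equation is

$$x(v,\boldsymbol\beta)-x(u,\boldsymbol\alpha)=b. \tag{3}$$

Given $e$, all probabilities are rational constants. We can therefore list the equations in polynomial time, with multiplicities proportional to their probabilities.

Suppose a labeling $\sigma(\cdot)$ satisfies all edges. For $i=1,2$, let $x^i(u,\boldsymbol\alpha)$ be the $i$th coordinate of the entry of $\boldsymbol\alpha$ in position $\sigma(u)$. Define $x^i(v,\boldsymbol\beta)$ in the same way from $\sigma(v)$. By property 2, every equation (3) is satisfied by $\mathbf x^1$ or by $\mathbf x^2$. Hence $\mathrm{opt}\le2$.

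Suppose now that the game has value at most $\zeta$, and fix an assignment of residues modulo $B$. For a node $w$ and a residue $j$, let $f_{w,j}$ be the indicator of the event $x(w,\cdot)=j$. By property 1, the product distribution on its domain depends on neither $e$ nor $b$. Call a label *influential* at $w$ if its influence of degree at most $2D$ exceeds $\tau/2$ for some $f_{w,j}$. Each node has at most $L$ influential labels.

Call an edge $e=(u,v)$ *exceptional* if $\pi_e$ sends an influential label of $u$ to an influential label of $v$. Choosing influential labels at random satisfies each exceptional edge with probability at least $L^{-2}$. So at most a fraction $L^2\zeta=\delta/3$ of the edges are exceptional.

Let $e$ be any other edge, and regard $f_{u,j}$ as a function of the pairs $(\alpha,\alpha')$ indexed by $\Sigma'$. Its influence of degree at most $D$ at $\sigma'$ is at most

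$$\sum_{\sigma\in\pi_e^{-1}(\sigma')}\mathrm{Inf}^{\le2D}_\sigma(f_{u,j}).$$

If this exceeds $\tau$, then a preimage of $\sigma'$ is influential at $u$, so $\sigma'$ is not influential at $v$. Hence Fact B applies to $f_{u,j}$ and $f_{v,j+b}$ for all $j$ and $b$. With $\theta=1/1.96$, the probability that (3) holds modulo $B$, given $e$, is at most

$$\frac1B\sum_{j,j'}\Big(\big(E[f_{u,j}]\,E[f_{v,j'}]\big)^\theta+\eta\Big)\le B^{1-2\theta}+B\eta=B^{-1/49}+\frac\delta3\le\frac{2\delta}3 .$$

Here we used $\sum_jE[f_{w,j}]^\theta\le B^{1-\theta}$, which follows from concavity. Adding the exceptional edges gives a total of at most $\delta$. ∎

### 3.2 Bounding the number of occurrences

As in [10], we replace each variable by many copies and distribute the equations among them at random. The analysis must not lose a constant factor. We shall show that, in the unsatisfiable case, no vector satisfies appreciably more than $n$ equations.

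PROOF OF THEOREM 1. Replacing $d$ by $d-1$ if necessary, we may assume that $d-k$ is even. Put

$$s=d-k+2\ge4,\qquad K=\frac{d+k}2,\qquad\varepsilon=\frac1{2d^2}.$$

Apply Theorem 2 with $\delta\le e^{-16d/\varepsilon}$, and discard variables that occur in no equation. Repeat every equation $t$ times, where $t$ is a sufficiently large constant multiple of $(s-1)^2$. We call the resulting $m$ equations and their variables *old*. An old variable $w$ has $D_w\ge t$ occurrences, and $\sum_wD_w=2m$.

*Construction.* Replace $w$ by $D_w/(s-1)^2$ *stars*. A star consists of $s$ new variables: a centre and $s-1$ leaves. Each leaf has $s-1$ *slots*, so the stars of $w$ have $D_w$ slots in total. Independently for each $w$, match its occurrences to these slots by a uniformly random bijection. The new system has three kinds of equations.

* *Star equations* state that each leaf equals its centre.
* *Links* are the old equations, with each occurrence replaced by the leaf that owns its slot.
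* *Pins* have the form $x=b$. Each leaf has $k-2$ pins and each centre has $k-1$. The right-hand sides of all pins are distinct multiples of $Bm+1$, taken consecutively.

Every new variable occurs exactly $s+k-2=d$ times, and property 3 of the theorem holds. There are $n=2ms/(s-1)^2$ variables, so $n\le m\le dn$. Counting each link as one half at each of its ends, a star accounts for $s(k-2)+(s^2+1)/2$ equations. Therefore

$$\frac pn=k-2+\frac s2+\frac1{2s}=K-1+\frac1{2s}>(K-1)(1+\varepsilon). \tag{4}$$

*The satisfiable case.* Let $\mathbf x^1,\mathbf x^2$ together satisfy all old equations. The first new solution gives the value $x^1_w$ to all variables in the stars of $w$. It satisfies every star equation. The second gives the value $x^2_w$ to the leaves of these stars, and satisfies one pin at each centre. Every link is satisfied by one of these two solutions. Each variable has $k-2$ pins left, and $k-2$ further solutions satisfy them. Hence $\mathrm{opt}\le k$ for every choice of the bijections.

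*The unsatisfiable case.* By (4), it suffices to prove that, with probability at least $1/2$, every real vector satisfies at most $(1+\varepsilon)n$ equations. We proceed in three steps.

*Step 1: a weighted union bound.* A set of star equations divides the stars into connected *parts*. A *pattern* consists of:

* a set of star equations;
* a set $U$ of the resulting parts, each containing a leaf;
* a map $\lambda:U\to\mathbf Z/B\mathbf Z$.

Patterns do not depend on the random bijections. For a given pattern, let $q_w(j)$ be the fraction of the slots of $w$ that lie in parts $C\in U$ with $\lambda(C)=j$. Thus $\sum_jq_w(j)\le1$. To a part $C\in U$ belonging to $w$, give the weight

$$\omega(C)=\max\Big\{\ln\frac1{q_w(\lambda(C))},\ \ln\frac1\delta\Big\},$$

and put $\omega(U)=\sum_{C\in U}\omega(C)$.

Fix the star equations, the set $U$ and all the numbers $q_w(j)$. Since $e^{-\omega(C)}\le q_w(\lambda(C))$, the sum of $e^{-\omega(U)}$ over the corresponding maps $\lambda$ is at most $1$. There are at most $4^n\le e^{2m}$ choices for the star equations and $U$. For large $t$, there are at most $\prod_w(D_w+1)^B\le\prod_we^{D_w/2}=e^m$ choices for the numbers $q_w(j)$. Hence

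$$\sum_{\text{patterns}}e^{-\omega(U)}\le e^{3m}. \tag{5}$$

Now fix a pattern, and let the $i$th old equation be $x_v-x_u=b$. If its occurrences of $u$ and $v$ land in parts $C,C'\in U$ with $\lambda(C')-\lambda(C)\equiv b$, put $\xi_i=\max\{\omega(C),\omega(C')\}$. Otherwise put $\xi_i=0$. Also put

$$y_i=\sum_jq_u(j)\,q_v(j+b).$$

Extend each $q_w$ to a probability distribution and draw an assignment of residues from these distributions. It satisfies the $i$th equation with probability at least $y_i$. Theorem 2 therefore gives $\sum_iy_i\le\delta m$.

Suppose for a moment that each occurrence of $w$ chooses a slot of $w$ uniformly and independently. The $\xi_i$ are then independent. Summing over the $j$ for which $q_u(j)q_v(j+b)>0$, we get

$$E[e^{\xi_i}]\le1+\sum_jq_u(j)\,q_v(j+b)\Big(\frac1{q_u(j)}+\frac1{q_v(j+b)}+\frac1\delta\Big)\le3+\frac{y_i}\delta .$$

By the inequality of arithmetic and geometric means, the product of these expectations is at most $4^m$.

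The actual distribution is obtained by conditioning on all the choices being bijections. This event has probability $\prod_wD_w!/D_w^{D_w}\ge e^{-2m}$. So under the actual distribution $E[e^{\sum_i\xi_i}]\le4^me^{2m}\le e^{4m}$. By (5) and Markov's inequality, with probability at least $1-e^{-m}$,

$$\sum_i\xi_i\le\omega(U)+8m\qquad\text{for every pattern.} \tag{6}$$

*Step 2: short cycles.* Let $G$ be the multigraph of the star equations and links, and let $\ell=\lceil4/\varepsilon\rceil$. Explore the stars within $\ell$ links of a given star, revealing one link at a time. The stars visited have at most $Q$ slots in total, where $Q$ depends only on $d$ and $\ell$.

To reveal a link, first expose the occurrence matched to the current slot. Then expose the slot of the other occurrence in the same equation. The latter slot is uniform among at least $t-Q$ slots, so it lies in a star already visited with probability at most $Q/(t-Q)$.

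Since stars are trees, a given variable lies on a cycle of length at most $\ell$ with probability at most $Q^2/(t-Q)$. Parallel edges count as a cycle here. For large $t$, with probability at least $3/4$, at most $\varepsilon n/4$ variables lie on such cycles.

This event and (6) hold together with probability at least $1/2$. Assume from now on that both hold.

*Step 3: counting satisfied equations.* Let $\mathbf x$ be a real vector, and let $G_{\mathbf x}$ be the spanning subgraph of $G$ formed by the equations that it satisfies. Call a component of $G_{\mathbf x}$ *cyclic* if it contains a cycle. At most $n/\ell\le\varepsilon n/4$ components have more than $\ell$ nodes. By Step 2, the number $N$ of cyclic components is thus at most $\varepsilon n/2$.

Let $X$ be the number of edges minus the number of nodes in the union of the cyclic components. To bound $X$, consider the following pattern. Its star equations are those satisfied by $\mathbf x$, and $U$ consists of the parts lying in cyclic components. Each such part meets a link, and so contains a leaf. The vector $\mathbf x$ is constant on each part, and $\lambda$ records the integer part of that constant modulo $B$.

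Contract the parts. Since they are trees, each cyclic component remains connected and cyclic, and together these components have $|U|$ nodes and $|U|+X$ links. In a connected multigraph with a cycle, the nodes can be assigned distinct incident edges: take a connected spanning subgraph with exactly one cycle, and orient it so that every node has out-degree one.

The link assigned to a part $C$ has $\xi_i\ge\omega(C)$. Each of the other $X$ links has $\xi_i\ge\ln(1/\delta)$. By (6),

$$X\le\frac{8m}{\ln(1/\delta)}\le\frac{\varepsilon n}2 .$$

Within a component of $G_{\mathbf x}$ the values of $\mathbf x$ differ by at most $Bm$, so at most one pin of that component is satisfied. A tree component therefore accounts for at most as many satisfied equations as it has nodes. The cyclic components account for at most their number of nodes plus $X+N$. In total, $\mathbf x$ satisfies at most $n+X+N\le(1+\varepsilon)n$ equations, as required.

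*The approximation ratio.* Take $k=2$. An algorithm with ratio below $(\lfloor d/2\rfloor+1)/2$ returns at most $\lfloor d/2\rfloor$ subsystems for every satisfiable formula. For an unsatisfiable formula it returns more with probability at least $1/2$. Hence NP $\subseteq$ coRP, which implies NP = ZPP. ∎

The lower bounds extend to the noisy version of the problem in [1], where each equation may be violated by a fixed tolerance $\varepsilon_0>0$. Regard the pins as edges to one extra node of value zero, and multiply all right-hand sides by an integer larger than $(n+1)\varepsilon_0$. Every infeasible subsystem then contains a cycle of at most $n+1$ equations whose signed right-hand sides sum to more than $(n+1)\varepsilon_0$ in absolute value. It therefore remains infeasible with the tolerance.

## 4 An algorithm based on matroid partition

Equations with linearly independent rows always form a feasible subsystem. Edmonds [5] showed that a finite family of vectors can be partitioned into $q$ independent sets if and only if every subfamily $Y$ satisfies $|Y|\le q\cdot\mathrm{rank}(Y)$. He also showed that a minimum partition can be computed in polynomial time.

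**Algorithm 1**

```
if the system is feasible then return it as a single subsystem
Keep one equation from each class of equations defining the same hyperplane
Partition their rows into a minimum number of linearly independent sets
Put each discarded equation in the subsystem of its representative
return the partition
```

**Theorem 3** *On an instance of* MIN PFS($d$) *with $\mathrm{opt}=k$, Algorithm 1 returns at most $\lceil(d+k)/2\rceil$ feasible subsystems. Its approximation ratio is at most $(\lceil d/2\rceil+1)/2$.*

PROOF. Two retained equations with proportional rows define disjoint hyperplanes. Hence a class of proportional retained rows has at most $k$ members.

Let $Y$ be a set of retained rows of rank $r$. Restrict these rows to $r$ columns that form a basis of their column space. This preserves all linear dependence and independence among the rows. In particular no row becomes zero, and rows left with a single nonzero entry in the same column were proportional from the start.

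So at most $kr$ restricted rows have exactly one nonzero entry, and all others have at least two. The $r$ columns contain at most $dr$ nonzero entries, whence

$$2|Y|-kr\le dr.$$

The first claim now follows from Edmonds' theorem.

The algorithm is exact for $k=1$. For $k\ge2$,

$$\Big\lceil\frac{d+k}2\Big\rceil\le\Big\lceil\frac d2\Big\rceil+\Big\lceil\frac k2\Big\rceil\le\frac k2\Big(\Big\lceil\frac d2\Big\rceil+1\Big).$$

The last inequality is clear for even $k$. For odd $k\ge3$ it follows from $(k/2-1)\lceil d/2\rceil\ge1/2$. ∎

Theorems 1 and 3 together give the threshold.

**Corollary 1** *Assume* NP $\ne$ ZPP. *For every even $d\ge4$, the best polynomial-time approximation ratio for* MIN PFS($d$) *is exactly $(d+2)/4$. More generally, fix $2\le k<d$ with $d+k$ even. Instances with $\mathrm{opt}\le k$ can be partitioned into $(d+k)/2$ feasible subsystems in polynomial time, and no smaller number can be guaranteed. Both statements also hold for difference systems.*

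## 5 Concluding remarks

MIN PFS($d$) is solvable exactly for $d\le2$. For $d=3$ and $d=4$, Theorem 3 shows that the bound $3/2$ of Amaldi and Mattavelli is optimal. For $d=6,8,10,\dots$ the thresholds are $2,\ 5/2,\ 3,\dots$, unless NP = ZPP. In the worst case it is therefore impossible to improve on an algorithm that tests feasibility, removes duplicates, and then ignores the right-hand sides.

Two questions remain open. For odd $d\ge5$, our results only place the threshold between $(d+1)/4$ and $(d+3)/4$. Also, the bijections in Subsection 3.2 are chosen at random. A deterministic choice with the properties established in Steps 1 and 2 would give Corollary 1 under the assumption P $\ne$ NP.

## Appendix

PROOF OF LEMMA 1. Put $R=100B^2$ and

$$J=\{1,\dots,R\},\qquad Z=\{1-B,\dots,0\}\cup\{R+1,\dots,R+B\},\qquad S=J\cup Z,$$

$$I=\{1,\dots,R+B\},\qquad O=\{1-B,\dots,0\}\cup\{R+B+1,\dots,R+2B\}.$$

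Let $\Omega=S^2\setminus Z^2$ and $\Omega'=(I\cup O)^2\setminus O^2$. Both are squares with their corners removed, and $|\Omega|=R(R+4B)$.

We scale probabilities so that each ordered pair $(\alpha,\alpha')\in\Omega^2$ has mass 1. The distribution $\nu$ gives mass $h=4BR$ to each point of $\Omega'\setminus I^2$ and mass $H$ to each point of $I^2$, where $H$ is defined by

$$H(R+B)^2+4B(R+B)h=|\Omega|^2 .$$

It follows that $h\le R^2-16B^2\le H\le1.07R^2$.

Fix $b$. Given $(\alpha,\alpha')$, we shall choose a point $\gamma$ that shares a coordinate with $\alpha$ and a coordinate with $\alpha'$, and set $\beta=\gamma+(b,b)$. This gives property 2. For property 1, each $\gamma$ must receive the mass $M(\gamma)$ that $\nu$ assigns to $\gamma+(b,b)$.

Put $I_b=I-b$, so that $J\subseteq I_b\subseteq S$. The set $(I\cup O)-b$ is the disjoint union of $S$ and a set $F$ of $B$ integers. The points to be considered are of four kinds:

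* *central* points, in $J^2$, for which $M=H$;
* *side* points, in $(J\times Z)\cup(Z\times J)$, for which $M\in\{h,H\}$;
* *corner* points, in $Z^2$, for which $M\in\{0,h,H\}$;
* *outer* points, in $(F\times I_b)\cup(I_b\times F)$, for which $M=h$.

*The rule.* The two *crosses* of $(\alpha,\alpha')$ are $(\alpha_1,\alpha_2')$ and $(\alpha_1',\alpha_2)$. The ordered pair of crosses determines $(\alpha,\alpha')$.

(i) If exactly one cross is central, choose the other cross $\gamma$ with a probability $a(\gamma)$ specified below. Otherwise choose the central cross.

(ii) In all other cases proceed as follows.

* If $\alpha_2=\alpha'_2\in I_b$ and $\alpha_1,\alpha_1'\in J$, give probability $h/R^2$ to each point of $F\times\{\alpha_2\}$.
* If $\alpha_1=\alpha'_1\in I_b$ and $\alpha_2,\alpha_2'\in J$, give probability $h/R^2$ to each point of $\{\alpha_1\}\times F$.
* Divide the remaining probability equally between the two crosses.

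Every possible choice shares a coordinate with each of $\alpha$ and $\alpha'$. For any pair, an outer point is chosen with probability at most $2Bh/R^2=0.08$.

*The masses.* An outer point receives $h/R^2$ from each of $R^2$ pairs. Its mass is therefore $h$, as required.

Let $\gamma$ be a side or corner point, and let $\phi(\gamma)$ be the mass it receives under (ii). If $\gamma$ is a corner, the other cross must be central, because $\Omega$ contains no corner. Hence $\phi(\gamma)=0$. If $\gamma\in J\times Z$, the other cross is central or lies in $J\times Z$. Hence $\phi(\gamma)\le|J\times Z|=h/2$. The case $\gamma\in Z\times J$ is symmetric. In all cases $\phi(\gamma)\le M(\gamma)/2$.

For each central point $\kappa$, exactly two ordered pairs have the crosses $\gamma$ and $\kappa$. They are formed by $(\gamma_1,\kappa_2)$ and $(\kappa_1,\gamma_2)$, which both belong to $\Omega$. So $\gamma$ receives the correct mass if we set

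$$a(\gamma)=\frac{M(\gamma)-\phi(\gamma)}{2R^2},\qquad\text{which satisfies}\qquad\frac{M(\gamma)}{4R^2}\le a(\gamma)\le0.54 .$$

The whole rule is invariant under permutations of $J$ applied separately to the two coordinates. Hence all central points receive the same mass. The total mass is $|\Omega|^2$ and all other points have their prescribed masses, so this common mass is $H$. This proves property 1.

*The correlation.* Consider the following Markov chain on the points of positive mass. From $\gamma$, draw $(\alpha,\alpha')$ from its conditional distribution given $\gamma$, and apply the rule afresh. Its transition matrix is

$$T(\gamma,\kappa)=\frac1{M(\gamma)}\sum_{\alpha,\alpha'}\Pr[\gamma\mid\alpha,\alpha']\,\Pr[\kappa\mid\alpha,\alpha'].$$

If $c$ is the maximal correlation, then $c^2$ is the largest eigenvalue of $T$ on functions of mean zero.

Let $\kappa$ be central. For a side or corner point $\gamma$ of positive mass,

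$$T(\gamma,\kappa)\ge\frac{2a(\gamma)(1-a(\gamma))}{M(\gamma)}\ge\frac{0.23}{R^2}.$$

For central $\gamma\ne\kappa$ we have $T(\gamma,\kappa)\ge2(0.46)^2/H$, and also $T(\kappa,\kappa)\ge(0.92)^2/H$. All three bounds exceed $1/(5R^2)$.

From any point, one step leads into $S^2$ with probability at least $0.92$. Consequently $T^2(\gamma,\kappa)\ge1/(6R^2)$ for every $\gamma$ and each of the $R^2$ central points $\kappa$. The rows of $T^2$ thus have a common part of total probability $1/6$, so $T^2$ multiplies the oscillation of any function by at most $5/6$. Hence $c^4\le5/6$, and $c<0.96$. ∎
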